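# On the Locality of Action Domination along Optimal Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal policy over finitely many actions is usually discontinuous, and it may steer the system towards its own discontinuities. This paper shows when those discontinuities have no effect on the type of long-run behaviour. We consider deterministic discounted problems with finitely many actions and Lipschitz dynamics on a compact subset of $\mathbb{R}^d$. The discount is arbitrary, no contraction is assumed, and the Lipschitz reward carries an arbitrarily small smooth random perturbation. With probability one, the following hold. *Every* optimal trajectory with a negative expansion rate (a Lyapunov exponent) converges to a cycle, and its actions are eventually periodic. If the dynamics have countably many periodic points, the influence radius of the optimal action decays at most subexponentially along almost every optimal trajectory. If they are also $C^2$ and locally invertible near a compact interior region, almost every optimal trajectory that stays there and expands on average in all directions is equidistributed according to an invariant density. In dimension one, under the last assumptions, this leaves only the case of a zero exponent.

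## 1 Introduction

The solution of a sequential decision problem is a rule that is applied again and again. With finitely many actions, this rule cuts a continuous state space into regions, and the controlled system follows a different map in each. Even when the model is smooth, the optimally controlled system is therefore discontinuous. The discontinuities can be placed almost at will by choosing the reward, and they can produce aperiodic motion even when every action is a contraction.

Rachelson and Lagoudakis (2010) gave a way to measure how far a state is from a discontinuity. They proved that the $Q$-function of a policy is Lipschitz when $\gamma L_p(1+L_\pi)<1$, where $L_p$ and $L_\pi$ are the Lipschitz constants of the model and the policy. They deduced that a dominating action keeps dominating within an *influence radius*. They also suggested that, with discrete actions, one may use local constants and set $L_\pi=0$ in most of the state space. This suggestion needs locality at every state that the policy will visit. Those states are chosen by the policy itself, so knowing that most states are far from a decision boundary is not enough.

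We establish this stronger locality for optimal policies of deterministic systems and almost every reward. We then use it to determine long-run behaviour from the expansion of the model along a single trajectory.

- **Contraction gives periodicity.** For arbitrary Lipschitz dynamics, every optimal trajectory with a negative expansion rate converges to a cycle (Theorem 2).
- **Expansion gives an invariant density.** For dynamics with countably many periodic points, almost every optimal trajectory that expands on average in all directions, within a compact region where the dynamics are $C^2$ and locally invertible, has absolutely continuous statistics (Theorem 3).
- **Local constants suffice.** With countably many periodic points, the optimal value function is pointwise Lipschitz at almost every state where $\gamma e^{\chi^+}<1$. Here $\chi^+$ is the upper expansion rate of that state's own optimal trajectory (Theorem 1 and Corollary 1).

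The closest earlier results concern piecewise maps with a prescribed partition. Gaivão and Pires (2024) require every branch to contract. Alves, Bonatti and Viana (2000) assume that orbits approach the singular set slowly. In our setting the partition is defined implicitly by the Bellman equation, and the slow approach has to be proved.

We first fix the model (Section 2) and show that ties between actions are scarce (Section 3). We then bound the influence radius along trajectories (Section 4), and treat contracting and expanding trajectories (Sections 5 and 6). Examples (Section 7), related work (Section 8) and open questions (Section 9) close the paper.

## 2 Markov Decision Processes

### 2.1 Definitions and notations

The state space $S\subset\mathbb{R}^d$ is compact, and the action set $A$ is finite with $|A|\ge2$. Action $a$ in state $s$ earns $r(s,a)$ and leads to $f_a(s)\in S$. The maps $f_a$ are $L$-Lipschitz with $L\ge1$, the reward is Lipschitz in $s$, and $\gamma\in(0,1)$. The optimal value functions satisfy

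$$Q(s,a)=r(s,a)+\gamma V(f_a(s)),\qquad V(s)=\max_a Q(s,a).$$

For a word $w=a_0\cdots a_{n-1}$ we write $f_w=f_{a_{n-1}}\circ\cdots\circ f_{a_0}$. A *trajectory* is a sequence $(s_t,a_t)$ with $s_{t+1}=f_{a_t}(s_t)$. Its *loss* at time $t$ is $V(s_t)-Q(s_t,a_t)$. Its return falls short of $V(s_0)$ by the discounted sum of its losses, and it is *optimal* if all of them vanish.

The *domination value* $\Delta(s)$ is the difference between the two largest entries of $Q(s,\cdot)$. A state with $\Delta(s)=0$ is a *tie*.

Fix $\alpha\in(0,1]$ with $\gamma L^\alpha<1$, and let $L_r>0$ be an $\alpha$-Hölder constant of $r$. The return of any action sequence is $\alpha$-Hölder in the initial state, with constant $L_Q=L_r/(1-\gamma L^\alpha)$. The same then holds for $Q$ and $V$. Hence $\Delta$ and the loss of each action are $\alpha$-Hölder with constant $2L_Q$. The action that dominates at $s$ strictly dominates in the open ball around $s$ whose radius is the *influence radius*

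$$\rho(s)=\big(\Delta(s)/2L_Q\big)^{1/\alpha}.$$

Some results use the following assumption, and say so.

**(P)** For every nonempty word $w$, the map $f_w$ has at most countably many fixed points.

It holds, for example, for affine maps when no product of their linear parts has eigenvalue $1$. It also holds for analytic interval maps when no composition is the identity.

We write $B(s,\delta)$ for open balls, $\mathrm{vol}$ for Lebesgue measure, and $C$ for constants that may change from line to line.

### 2.2 Almost every reward

Fix any Lipschitz reward $r_0$, amplitude $\sigma>0$ and integer $q\ge1$. Let $\psi:\mathbb{R}^d\to[0,1]$ be smooth, equal to $1$ on the closed unit ball and zero outside $B(0,2)$. For $j\ge1$, let $Z_j$ be a maximal $2^{-j}$-separated subset of $S$. The *bumps* are

$$\varphi_{j,z,a}(s,a')=\sigma\,2^{-j(q+1)}\,\psi\big(2^j(s-z)\big)\,\mathbf 1[a'=a],\qquad z\in Z_j,\ a\in A .$$

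The reward is $r_\theta=r_0+\sum_\varphi\theta_\varphi\,\varphi$, where the coefficients are independent and uniform on $[-1,1]$.

Bumps of one level have bounded overlap, so the perturbation has $C^q$ norm $O(\sigma)$. In particular, one constant $L_Q$ serves all $\theta$. The map $\theta\mapsto Q$ is continuous from the product topology to the uniform norm.

*For almost every reward* means with probability one in $\theta$, for each choice of $r_0$, $\sigma$ and $q$.

### 2.3 Expansion rates

Given a trajectory, $m\ge1$ and $\delta\in(0,1)$, set

$$\Lambda_{m,\delta}(t)=\log\max\Big\{\delta,\ \mathrm{Lip}\big(f_{a_t\cdots a_{t+m-1}}\,\big|\,S\cap B(s_t,\delta)\big)\Big\}.$$

The *expansion rate* of the trajectory is

$$\chi=\inf_{m,\delta}\ \liminf_{n\to\infty}\frac1{mn}\sum_{t<n}\Lambda_{m,\delta}(t).$$

The *upper expansion rate* $\chi^+$ is defined with $\limsup$. Both describe the model under a frozen action sequence, and ignore any change of action at nearby states.

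These rates extend Lyapunov exponents to Lipschitz maps. Suppose the maps are $C^1$ and the trajectory stays in a compact subset of the interior of $S$. On almost every trajectory of an ergodic invariant measure, both rates then equal the top Lyapunov exponent, by the subadditive ergodic theorem. If $d=1$ and the derivatives do not vanish, every such trajectory satisfies

$$\chi=\liminf_{n\to\infty}\frac1n\sum_{t<n}\log|f_{a_t}'(s_t)|. \tag{1}$$

## 3 Scarcity of Ties

We need three lemmas. The first says that a given state is unlikely to be close to a tie. A bonus for one action near that state need not separate the actions, because a trajectory starting with another action may return and collect it. The proof finds a scale at which such returns can be controlled.

**Lemma 1** (Near ties are improbable). *There are $C,\kappa>0$ such that $\mathbb P(\Delta(y)\le\varepsilon)\le C\varepsilon^\kappa$ for all $y\in S$ and $\varepsilon>0$.*

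*Proof.* Choose $N$ with $\gamma^N/(1-\gamma)\le1/2$. At most $M=|A|^N$ states are reachable from $y$ in fewer than $N$ steps. Fix an integer $p\ge(q+2)/\alpha$. For an integer $j\ge1$, put $j_i=p^ij$ and $\delta_i=3\cdot2^{-j_i}$. One of the $M+1$ annuli

$$\{x:\ \delta_{i+1}<|x-y|\le\delta_i\},\qquad 0\le i\le M,$$

contains none of these states. Fix such an $i$, which does not depend on $\theta$.

Take $z\in Z_{j_i}$ within $2^{-j_i}$ of $y$, and an action $a$. The bump $\varphi=\varphi_{j_i,z,a}$ vanishes outside $B(y,\delta_i)$ and attains its height $g=\sigma2^{-j_i(q+1)}$ at $(y,a)$. Freeze all other coefficients, and let $G(u)$ be the value $V(y)$ when $\theta_\varphi=u$. Call $u$ *bad* if $a$ is optimal at $y$ and $\Delta(y)\le\delta_{M+1}^\alpha$.

At a bad value, consider two trajectories from $y$. The first is optimal and starts with $a$, so its discounted sum of $\varphi$ is at least $g$.

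For the second, let $a'$ be the best action at $y$ other than $a$. Play $a'$ at all states within $\delta_{i+1}$ of $y$, and an optimal action elsewhere. The return is within

$$\eta=(1+2L_Q)\,\delta_{i+1}^\alpha/(1-\gamma)$$

of $V(y)$. By the choice of annulus, this trajectory collects nothing from $\varphi$ before time $N$. Its discounted sum of $\varphi$ is therefore at most $g/2$.

If $u'<u$ are both bad, the first trajectory at $u'$ and the second at $u$ give

$$G(u)\ge G(u')+g(u-u'),\qquad G(u')\ge G(u)-\eta-\tfrac g2(u-u').$$

Thus $u-u'\le2\eta/g$, and the bad values have probability at most

$$\eta/g\le C2^{-j_i(p\alpha-q-1)}\le C2^{-j}.$$

Summing over $a$ gives $\mathbb P\big(\Delta(y)\le2^{-\alpha p^{M+1}j}\big)\le C2^{-j}$ for every $j$. The lemma follows with $\kappa=1/(\alpha p^{M+1})$. □

In particular, any fixed countable set almost surely contains no tie. The next lemma holds for all initial states at once. Each tie imposes one condition on the reward, and a $d$-dimensional initial state can absorb only boundedly many conditions.

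**Lemma 2** (Few exact ties). *Let $k=\lfloor d/\alpha\rfloor+1$. For almost every reward, fewer than $k$ distinct ties are reachable from any one state.*

*Proof.* Suppose $y_l=f_{w_l}(x)$, $1\le l\le k$, are distinct ties. Let $\pi_0$ be an optimal stationary policy, and let $a_l\ne\pi_0(y_l)$ be another optimal action at $y_l$. Let $\pi_i$ agree with $\pi_0$ except that $\pi_i(y_i)=a_i$. All these policies are optimal.

For $0\le i\le k$, let $\mu_i$ be the sum of the discounted state-action occupancy measures of $\pi_i$ started at $y_1,\dots,y_k$. The mass of $\mu_i$ at $(y_l,a_l)$ is positive if $i=l$ and zero otherwise. So every nontrivial linear combination of the $\mu_i-\mu_0$ has an atom.

Normalized bumps converge boundedly and pointwise to the indicator of any given state-action pair. Hence no such combination annihilates all bumps. There are therefore bumps $\varphi_1,\dots,\varphi_k$ for which the vectors $v_i=(\int\varphi_l\,d\mu_i)_{l\le k}$, $0\le i\le k$, are affinely independent. Their convex hull contains a ball with rational centre $v$ and rational radius $c>0$.

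Put $\Phi(r,x)=\sum_lV_r(f_{w_l}(x))$, where $V_r$ is the optimal value for reward $r$. Evaluating the policies $\pi_i$ under a modified reward gives

$$\Phi\Big(r_\theta+\sum_lu_l\varphi_l,\ x\Big)\ \ge\ \Phi(r_\theta,x)+\langle v,u\rangle+c|u|\qquad\text{for all }u\in\mathbb{R}^k. \tag{2}$$

There are countably many choices of words, bumps, $v$ and $c$. Fix one. The set of $\theta$ for which (2) holds at some $x\in S$ is closed, and it suffices to show that it is null.

Take $\theta,\theta'$ in this set, with witnesses $x,x'$, that differ only in the $k$ chosen coefficients, by a vector $u$. Adding the two instances of (2) gives

$$2c|u|\le\big[\Phi(r_{\theta'},x)-\Phi(r_{\theta'},x')\big]+\big[\Phi(r_\theta,x')-\Phi(r_\theta,x)\big]\le C|x-x'|^\alpha .$$

Each section of the set in these $k$ coordinates is thus an $\alpha$-Hölder image of a subset of $\mathbb{R}^d$. Its Hausdorff dimension is at most $d/\alpha<k$, so it is Lebesgue null. Fubini's theorem concludes. □

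**Lemma 3** (Near ties are infrequent). *Assume (P). For almost every reward and every $\beta>0$, there are $\eta>0$ and $m$ such that, among any $n\ge m$ consecutive states of any trajectory, at most $\beta n$ satisfy $\Delta\le\eta$.*

*Proof.* By Lemma 1, no periodic point is a tie, so no trajectory visits a tie twice. By Lemma 2, every trajectory is at a tie fewer than $k$ times.

Take $m\ge\max(k,2k/\beta)$. For each word of length $m$, the $k$-th smallest of $\Delta(s_0),\dots,\Delta(s_{m-1})$ is a positive continuous function of $s_0$. Choose $\eta>0$ below the minimum of these finitely many functions. Then $n\ge m$ consecutive states include at most $k\lceil n/m\rceil\le\beta n$ with $\Delta\le\eta$. □

## 4 Influence Radius along a Trajectory

Lemma 1 concerns a state chosen before the reward, whereas an optimal trajectory depends on the reward. We get around this by listing in advance a small family of trajectories that will contain it.

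Let $\Pi$ consist of the optimal policies, with a fixed tie-breaking order, for a countable dense set of coefficients. For every $\theta$ and $\eta>0$, some $\pi\in\Pi$ selects the dominating action wherever $\Delta>\eta$.

A word played from a given state is determined by when and how it deviates from $\pi$. For $\beta\le1/2$, at most $e^{h(\beta)n}$ words of length $n$ deviate at most $\beta n$ times, where

$$h(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)+\beta\log|A|.$$

For rational $b>0$, fix $\beta_b\in(0,1/2]$ with $h(\beta_b)\le\kappa b/4$. Let $N_n^{\pi,b}(z)$ count the words of length $n$ that, played from $z$, deviate from $\pi$ at most $\beta_bn$ times and visit a state with $\Delta\le e^{-bn}$ at one of the times $0,\dots,n$.

Call a trajectory *sparse* if the upper density of $\{t:\Delta(s_t)\le\eta\}$ tends to $0$ with $\eta$.

**Lemma 4** (Deep approaches are rare). *Let $\mu$ be a finite Borel measure on $S$. For almost every reward:*

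*(a) for all $\pi\in\Pi$ and rational $b>0$, we have $\int N_n^{\pi,b}\,d\mu\le e^{-\kappa bn/2}$ for all large $n$;*

*(b) for $\mu$-almost every $z$, each sparse trajectory from $z$ whose losses tend to $0$ satisfies $\frac1n\log\Delta(s_n)\to0$.*

*Proof.* The words with few deviations do not depend on $\theta$. Lemma 1 therefore gives

$$\mathbb E\,N_n^{\pi,b}(z)\le C(n+1)e^{-3\kappa bn/4}.$$

Markov's inequality and the Borel–Cantelli lemma yield (a).

By (a), $\mu$-almost every $z$ has, for each $\pi$ and $b$, $N_n^{\pi,b}(z)=0$ for all large $n$. Consider a trajectory as in (b), and fix $b$. Choose $\eta$ so that the times with $\Delta\le\eta$ have upper density below $\beta_b$. Choose $\pi\in\Pi$ that selects the dominating action where $\Delta>\eta$. Once the losses are below $\eta$, the trajectory follows $\pi$ at all such states. So for large $n$ its first $n$ actions deviate at most $\beta_bn$ times, which forces $\Delta(s_n)>e^{-bn}$. Since $b$ is arbitrary and $\Delta$ is bounded, (b) follows. □

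**Theorem 1** (Persistence of the influence radius). *Assume (P), and let $\mu$ be a finite Borel measure on $S$. For almost every reward and $\mu$-almost every initial state, the optimal trajectory is unique, $\rho(s_t)>0$ for all $t$, and*

$$\lim_{t\to\infty}\tfrac1t\log\rho(s_t)=0 .$$

*Proof.* By Lemma 1 and Fubini's theorem, no tie is reachable from a $\mu$-typical state. By Lemma 3 every trajectory is sparse, so Lemma 4(b) applies. □

This justifies the use of local constants, with $L_\pi=0$, for the optimal policy.

**Corollary 1** (Local continuity of the value function). *Under the assumptions of Theorem 1, the following holds for almost every reward and $\mu$-almost every $s$. Let $\chi^+$ be the upper expansion rate of the optimal trajectory from $s$. If $\lambda\in(0,1]$ and $\gamma e^{\lambda\chi^+}<1$, then*

$$|V(y)-V(s)|\le C(s,\lambda)\,|y-s|^\lambda\qquad\text{for all }y\in S.$$

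*Proof.* Choose $\chi_2>\chi_1>\max(\chi^+,0)$ with $\gamma e^{\lambda\chi_2}<1$. There are $m,\delta$ with $\sum_{t<n}\Lambda_{m,\delta}(t)\le m\chi_1n+C$ for all $n$. For each $n$, some residue class modulo $m$ contributes at most $\chi_1n+C$ to this sum.

Let $y_t$ be obtained by playing the optimal actions of $s$ from $y$. Split $[0,n)$ into the complete blocks of that residue class and fewer than $2m$ other steps. Since $\Lambda_{m,\delta}$ is bounded, we obtain

$$|y_n-s_n|\le Ce^{\chi_1n}|y-s|\qquad\text{provided }|y_t-s_t|<\delta\text{ for all }t<n.$$

By Theorem 1, $\min(\delta,\rho(s_t))\ge c_1e^{-(\chi_2-\chi_1)t}$ for some $c_1>0$. By induction there is $c_2>0$ such that, if $|y-s|\le c_2e^{-\chi_2n}$, then $|y_t-s_t|<\min(\delta,\rho(s_t))$ for all $t\le n$. These actions are then optimal from $y$ too.

For $0<|y-s|\le c_2$, take the largest such $n$. Then

$$|V(y)-V(s)|\le C\sum_{t<n}\gamma^t\big(e^{\chi_2t}|y-s|\big)^\lambda+C\gamma^n\le C|y-s|^\lambda .$$

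More distant $y$ are covered by the boundedness of $V$. □

## 5 Periodic Behaviour

If nearby trajectories merge exponentially fast while the influence radius decays more slowly, a whole ball of states shares one optimal action sequence. A return to that ball then closes a cycle. The next theorem carries out this idea for every initial state, and does not need (P).

**Theorem 2** (Contraction implies periodicity). *For almost every reward, every optimal trajectory with $\chi<0$ has eventually periodic actions and converges to a periodic orbit that contains no tie.*

*Proof.* Let $\mu$ be a finite measure with an atom at each point of a countable dense set $Z\subset S$. Each $f_w$ has countably many *isolated* fixed points. Take a reward for which none of these is a tie, and for which Lemma 2 and Lemma 4 (with this $\mu$) hold.

*Passing to an ergodic measure.* The optimal trajectories form a compact subset of $S\times A^{\mathbb N}$, invariant under the time shift. Given one with $\chi<0$, choose $m,\delta$ such that the averages of $\Lambda=\Lambda_{m,\delta}$ have negative lower limit.

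As a function of the trajectory, $\Lambda(0)$ is bounded. It is also lower semicontinuous, because the balls in its definition are open. Some limit of the empirical measures is therefore an invariant measure with negative mean of $\Lambda(0)$. One of its ergodic components $\nu$ also has negative mean and is supported on the limit set of the given trajectory.

From now on, $(x_t,a_t)$ is a $\nu$-typical trajectory. It is recurrent and lies in the support of $\nu$.

*Contraction of a ball.* By Birkhoff's theorem, the averages of $\Lambda$ converge along each residue class modulo $m$, and at least one limit is negative. Along that class, the partial sums attain a maximum. Restarted from the corresponding time $t_0$, they are nonpositive and tend to $-\infty$ linearly.

The images of $S\cap B(x_{t_0},\delta)$ thus lie within $\delta$ of the trajectory at the start of every later block, and they shrink exponentially. With $R=\delta L^{-t_0}$, there are $C_0,c>0$ such that

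$$\mathrm{Lip}\big(f_{a_0\cdots a_{t-1}}\,\big|\,S\cap B(x_0,R)\big)\le C_0e^{-ct}\qquad\text{for all }t. \tag{3}$$

Every shift of a typical trajectory is typical, so (3) holds from every starting time, with other constants.

*Absence of ties.* Suppose $\nu(\Delta(x_0)=0)>0$. Then the trajectory visits ties infinitely often, and by Lemma 2 it visits one tie $y$ infinitely often. Applying (3) from one visit to a much later one gives a word $w$ with $f_w(y)=y$ such that $f_w$ contracts a neighbourhood of $y$. So $y$ is an isolated fixed point, which was excluded.

Hence ties have $\nu$-measure zero. No $x_t$ is a tie, and by Birkhoff's theorem the trajectory is sparse.

*Slow decay of the radius.* Pick $z\in Z\cap B(x_0,R)$ and play $(a_t)$ from $z$. By (3), the resulting states $z_t$ approach $x_t$ exponentially fast. This trajectory is therefore sparse, and its losses tend to $0$. Lemma 4(b) gives $\frac1t\log\Delta(z_t)\to0$. Since $|\Delta(z_t)-\Delta(x_t)|$ is exponentially small, $\frac1t\log\rho(x_t)\to0$ as well.

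*Closing the cycle.* We can now choose $R'\in(0,R]$ with $C_0R'e^{-ct}<\rho(x_t)$ for all $t$. Every state of $S\cap B(x_0,R')$ then has $(a_t)$ as its unique optimal action sequence.

By recurrence, there is $n\ge1$ with $|x_n-x_0|<R'/4$ and $C_0e^{-cn}<1/2$. Both $(a_t)$ and $(a_{n+t})$ are optimal from $x_n$, so the sequence has period $n$. The map $f_{a_0\cdots a_{n-1}}$ contracts $S\cap\overline B(x_0,R'/2)$ into itself. The orbit of its fixed point contains no tie and attracts every optimal trajectory entering that ball. The original trajectory does enter it, because it accumulates at $x_0$. □

## 6 Stochastic Behaviour

In this section we assume (P). Let $K$ be a compact subset of the interior of $S$, near which each $f_a$ is $C^2$ with invertible Jacobian. Fix a reward for which Lemmas 3 and 4 hold with $\mu=\mathrm{vol}$. Let $F(s)=f_{\pi^*(s)}(s)$ be the optimal closed loop, with ties broken in a fixed order.

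For $c>0$, let $E_c$ be the set of states whose orbit under $F$ stays in $K$ and satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\log\big\|Df_{a_t}(s_t)^{-1}\big\|<-3c .$$

Individual actions and individual steps may still contract.

We use the hyperbolic times of Alves, Bonatti and Viana (2000). An integer $n\ge0$ is a *hyperbolic time* of $s$, written $s\in H_n$, if $s_0,\dots,s_n\in K$ and

$$\prod_{t=n-j}^{n-1}\big\|Df_{a_t}(s_t)^{-1}\big\|\le e^{-2cj}\qquad(1\le j\le n).$$

In that case $s_{n'}\in H_{n-n'}$ for all $n'\le n$. We need two standard facts.

First, Pliss's lemma (Pliss 1972) says that if $u_t\le U$ and $\sum_{t<T}u_t\ge3cT$, then at least $cT/(U-2c)$ integers $n\in[1,T]$ satisfy $\sum_{t=n-j}^{n-1}u_t\ge2cj$ for all $1\le j\le n$. So there is $\zeta>0$ such that the hyperbolic times of every $s\in E_c$ have lower density at least $\zeta$.

Second, there are $\delta_1,C_1$ with the following property. Let $\delta\le\delta_1$, let $s\in H_n$, and let $w$ be its first $n$ actions. Then $f_w$ maps a neighbourhood of $s$, called its *pre-ball*, diffeomorphically onto $B(s_n,\delta)$. At time $n-j$ the image of the pre-ball lies within $\delta e^{-cj}$ of $s_{n-j}$, and $|\det Df_w|$ varies on the pre-ball by a factor of at most $C_1$.

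To see this, choose $\delta_1$ so that each local inverse at $x\in K$ is defined on $B(f_a(x),\delta_1)$, with Lipschitz constant at most $e^c\|Df_a(x)^{-1}\|$. Pull the ball back one step at a time, and sum the variations of $\log|\det Df_a|$.

Two inverse branches of the same $f_w$ on a common ball are equal or have disjoint images, since they agree on an open and closed set. Pre-balls of *different* words may overlap, because $F^n$ need not equal $f_w$ on a pre-ball.

For Borel $G\subset H_n$, let $D_n(G)$ be the essential supremum of the density of $F^n_*(\mathrm{vol}|_G)$. At a point $y$, this density is the sum of $|\det Df_{w}(s)|^{-1}$ over the $s\in G$ with $F^n(s)=y$, each with its own word $w$. Each term is at most $C_\delta$ times the volume of the pre-ball of $s$. Hence

$$D_n(G)\le C_\delta\int_S\#\{w:\ z\text{ lies in the pre-ball of some }s\in G\text{ with word }w\}\,dz. \tag{4}$$

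Call a hyperbolic time $n$ *$\delta'$-clean* if $\rho(s_{n-j})>\delta'e^{-cj}$ for $1\le j\le n$. At such a time, $w$ is the optimal word on the whole $\delta'$-pre-ball, so $F^n=f_w$ there. The main step is to show that clean times are frequent.

**Lemma 5** (Clean times). *There are $\delta'\in(0,\delta_1]$ and $\tau>0$ such that the $\delta'$-clean times of almost every $s\in E_c$ have lower density at least $\tau$.*

*Proof.* Set $\tau=\zeta/4$. Fix a rational $b\in(0,c\alpha\tau)$ and put $b'=\kappa b/2$. Choose $\beta\in(0,\beta_b]$ with $h(\beta)\le b'\tau/4$, and take $\eta,m$ from Lemma 3. Choose $\pi\in\Pi$ that selects the dominating action where $\Delta>\eta$. Finally, choose $\delta\le\delta_1$ with $2L_Q\delta^\alpha\le\eta$.

*Two density bounds.* Let $z$ lie in the $\delta$-pre-ball of $s\in H_n$. Played from $z$, the word of $s$ loses at most $\eta$ per step. If $n\ge m$, it therefore deviates from $\pi$ at most $\beta n$ times. By (4),

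$$D_n(H_n)\le Ce^{h(\beta)n}. \tag{5}$$

Let $H_n^{\rm bad}$ consist of those $s\in H_n$ with $\Delta(s_{n-j})\le e^{-c\alpha j}$ for some $j\in[\tau n,n]$. For such $s$, the trajectory from $z$ visits a state with $\Delta\le(1+\eta)e^{-c\alpha\tau n}$. This is below $e^{-bn}$ for large $n$, so the integrand in (4) is at most $N_n^{\pi,b}(z)$. Lemma 4(a) gives

$$D_n(H_n^{\rm bad})\le Ce^{-b'n}. \tag{6}$$

After enlarging $C\ge1$, both bounds hold for all $n$.

*Bad intervals take little time.* Let $J$ be a large integer. Call $(n',n]$ a *bad interval* of $s$ if its endpoints are hyperbolic times, $n-n'>J$, and $s_{n'}\in H^{\rm bad}_{n-n'}$.

Fix a list of disjoint intervals in $(0,T]$, each longer than $J$, with total length at least $\tau T$. Push Lebesgue measure forward up to the end of the last one, using (6) on the listed intervals and (5) on the gap before each. The states for which all listed intervals are bad have volume at most

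$$\mathrm{vol}(S)\,C^{2T/J}\,e^{h(\beta)T-b'\tau T}.$$

A list is determined by two subsets of $\{0,\dots,T\}$, each with at most $T/J$ elements. For $J$ large enough, the sum over all lists is therefore $O(e^{-b'\tau T/2})$. Fix such a $J$. By the Borel–Cantelli lemma, for almost every $s$ and all large $T$, any disjoint bad intervals in $(0,T]$ have total length less than $\tau T$.

*Counting unclean times.* Apply Lemma 3 with $\tau/J$ in place of $\beta$, obtaining $\eta'$. Choose $\delta'\le\delta$ with $2L_Q\delta'^\alpha\le\min(1,\eta')$. Suppose a hyperbolic time $n\le T$ fails the cleanness inequality at some $j$. Let $n'$ be the last hyperbolic time not exceeding $n-j$. There are three cases.

1. If $j\le J$, then $\Delta(s_{n-j})\le\eta'$. For large $T$ this accounts for at most $\tau T$ values of $n$.
2. If $j>J$ and $j\ge\tau(n-n')$, then $(n',n]$ is a bad interval.
3. Otherwise, $(n',n]$ contains at most $j<\tau(n-n')$ hyperbolic times.

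Treat cases 2 and 3 separately. Select the interval with the largest right endpoint $n$, then the one with the largest right endpoint not exceeding its $n'$, and so on. The selected intervals are disjoint and cover all times of that case. In case 2 their total length is below $\tau T$. In case 3 they contain at most $\tau T$ hyperbolic times.

Clean times thus have lower density at least $\zeta-3\tau=\tau$. □

The *basin* of a probability measure $\nu$ is the set of $s$ for which the empirical distribution of $s_0,\dots,s_{n-1}$ converges weakly to $\nu$.

**Theorem 3** (Expansion implies an invariant density). *Assume (P), and let each $f_a$ be $C^2$ with invertible Jacobian near a compact set $K$ in the interior of $S$. For almost every reward and every $c>0$, there are finitely many ergodic, absolutely continuous, $F$-invariant probability measures whose basins cover $E_c$ up to a Lebesgue null set.*

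*Proof.* With Lemma 5 available, we follow the scheme of Alves, Bonatti and Viana (2000). Let $H_n^{\rm cl}$ be the set of states for which $n$ is $\delta'$-clean. For this set and radius $\delta'$, the integrand in (4) is at most $1$. So $D_n(H_n^{\rm cl})\le C_2$ for all $n$. By Lemma 5 and Fatou's lemma, every Borel $Y\subset E_c$ satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{n=1}^T\mathrm{vol}(Y\cap H_n^{\rm cl})\ge\tau\,\mathrm{vol}(Y). \tag{7}$$

Let $Y\subset E_c$ be Borel, with $F(Y)\subset Y$ and $\mathrm{vol}(Y)>0$. We prove two claims.

*Claim 1: $\mathrm{vol}(Y)\ge c_0$, for some $c_0>0$ independent of $Y$.* Take a compact $Y'\subset Y$ of positive volume and an open $O\supset Y'$ with $\mathrm{vol}(O)\le2\,\mathrm{vol}(Y')$. Cover $K$ by $I$ balls of radius $\delta'/2$. By (7), for arbitrarily large $n$, one of these balls $B$ receives under $F^n$ a subset of $Y'\cap H_n^{\rm cl}$ of volume at least $\tau\,\mathrm{vol}(Y')/2I$.

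This subset is covered by the images of $B$ under the corresponding inverse branches. The images are equal or disjoint, since each consists of states whose optimal word is that of the branch. For large $n$ they lie in $O$. So $Y'$ fills a fraction at least $\tau/4I$ of one of them. Applying $F^n$ gives $\mathrm{vol}(Y)\ge\tau\,\mathrm{vol}(B)/(4IC_1)$.

*Claim 2: a subset of $Y$ of positive volume lies in the basin of an ergodic, absolutely continuous invariant measure.* Let $\nu$ be a weak limit point of $\frac1T\sum_{n=1}^TF^n_*(\mathrm{vol}|_Y)$. It is supported in $K$. By Lemma 3, $\nu(\Delta<\eta)\to0$ as $\eta\to0$. Since $F$ is continuous away from ties, $\nu$ is invariant.

The parts of these averages coming from $Y\cap H_n^{\rm cl}$ have densities at most $C_2\mathbf 1_Y$, and (7) bounds their mass from below. Passing to a weak-star limit in $L^\infty$ shows that the absolutely continuous part $\nu_{ac}$ of $\nu$ satisfies $\nu_{ac}(Y)>0$.

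The measure $F_*\nu_{ac}$ is absolutely continuous and at most $\nu$, hence at most $\nu_{ac}$. Their masses agree, so $\nu_{ac}$ is invariant. Its restriction to $Y$ is also invariant, because $F(Y)\subset Y$.

By Claim 1, at most $\mathrm{vol}(S)/c_0$ disjoint invariant sets have positive measure under this restriction. Some further restriction to an invariant set is therefore ergodic. Normalizing it and applying Birkhoff's theorem proves Claim 2.

Basins are disjoint and invariant in both time directions. By Claim 1, only finitely many meet $E_c$ in positive volume. Remove from $E_c$ those among them that belong to ergodic, absolutely continuous invariant measures. The remainder is forward invariant, so it is null by Claim 2. □

In one dimension, (1) shows that $\chi>0$ is exactly the expansion condition above, for some $c>0$. Theorems 2 and 3 then combine.

**Corollary 2** (Periodic, stochastic or neutral). *Let $d=1$, under the assumptions of Theorem 3. For almost every reward and Lebesgue-almost every state whose optimal trajectory stays in $K$, exactly one of the following holds:*

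1. *$\chi<0$, and the trajectory converges to a cycle with eventually periodic actions;*
2. *$\chi>0$, and the trajectory is equidistributed according to an ergodic invariant density;*
3. *$\chi=0$.*

## 7 Examples

**Exceptional rewards exist.** For suitable $\lambda\in(0,1)$ and $b$, the map $x\mapsto\lambda x+b \bmod 1$ has a Cantor attractor (see Gaivão and Pires 2024). Take its two affine branches as actions, on an interval invariant under both. Let $D_0,D_1$ be the closed half-lines on the two sides of the discontinuity, and set $r(s,a)=-\mathrm{dist}(s,D_a)$. Then $V=0$ and the orbits of this map are optimal, with $\chi=\log\lambda<0$. So Theorem 2 does not hold for every reward.

**The threshold $\chi<0$ is sharp.** Let both actions rotate a circle by the same irrational angle, and let $r(\cdot,1)-r(\cdot,0)$ take both signs. Then $\chi=0$, and optimal actions maximize the immediate reward. Along every arithmetic progression of times, the trajectory is dense. No optimal action sequence is eventually periodic, and this persists under small changes of reward.

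**Theorem 1 fails without (P).** Let $S=[-1,1]\times[0,1]$, $A=\{-1,1\}$ and $r_0((x,v),a)=-ax$. Let $f_a(x,v)=(x+av,\,3v/4)$, with the first coordinate clipped to $[-1,1]$. Every state $(x,0)$ is fixed.

For small $\gamma$ and $\sigma$, the difference $Q(\cdot,1)-Q(\cdot,-1)$ equals $-2x$ plus a function whose supremum norm and Lipschitz constant are at most $1/2$. The ties thus form a graph $x=\xi(v)$, where $|\xi|\le1/4$ and $\xi$ is $1$-Lipschitz. The optimal action moves $x$ towards this graph, and preserves the conditions $v\le1/4$ and $|x-\xi(v)|\le2v$. So for every $\theta$, we have $\Delta(s_t)=O((3/4)^t)$ on an open set of initial states. Here the policy performs a bisection search for its own decision boundary.

**An unstable plant.** Let $S=[-4,4]$, $A=\{-1,1\}$, $r_0(x,a)=-ax$, and let $f_a(x)=3x/2+a$, clipped to $S$. Compositions have finitely many affine pieces, none of slope $1$, so (P) holds. For small $\gamma$ and $\sigma$, the optimal action is $-\mathrm{sign}(x)$ whenever $|x|\ge1/4$. Hence $K=[-3/2,3/2]$ is invariant, and $E_c=K$ for small $c$. Theorem 3 describes almost every optimal trajectory in $K$.

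## 8 Related work

One line of work studies the regularity of value functions and action gaps. Beyond the Lipschitz regime of Rachelson and Lagoudakis (2010), global Hölder bounds such as that of Section 2.1 are known (see Harder and Peitz 2024). Wang, Herbert and Gao (2023) relate Hölder exponents to Lyapunov exponents for a fixed policy with a regular closed loop. Corollary 1 obtains such a relation for the discontinuous optimal policy. Bounds on the frequency of small gaps are usually assumed, or derived from explicit structure of $Q$ (Farahmand 2011; Hu, Kallus and Uehara 2021).

A second line shows that random objectives remove degeneracy. Lemma 1 is an isolation argument in the tradition of Mulmuley, Vazirani and Vazirani (1987). Loff and Skomra (2024) develop such arguments for finite deterministic games. The choice of an empty annulus is what makes our bound uniform over a continuous state space. The convexity argument of Lemma 2 adapts ideas of Zajíček (1979) on singularities of convex functions, and of Bernard and Contreras (2008) on minimizing measures.

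A third line concerns piecewise maps with a given partition. Gaivão and Pires (2024) prove almost sure periodicity for families of piecewise contractions, under an itinerary-counting hypothesis and a transversality hypothesis. Lemma 4 also balances a count of itineraries against a probability bound. Theorem 2 needs neither hypothesis, and asks for contraction only on average along one trajectory. Cowieson (2002) obtains invariant densities for generic uniformly expanding maps with piecewise smooth partitions. Alves, Bonatti and Viana (2000) allow non-uniform expansion but assume slow recurrence to the singular set. Lemma 5 replaces that assumption here.

Finally, Boldrin and Montrucchio (1986) showed that suitably chosen objectives can make essentially arbitrary smooth dynamics optimal. Lopes and Oliveira (2014) study the discounted problem for the inverse branches of an expanding circle map, under a twist condition. The alternative between periodic and stochastic behaviour is modelled on Lyubich's theorem for the quadratic family (2002). That theorem also settles the neutral case, which we do not.

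## 9 Conclusion and Future Work

We asked whether action domination remains local along the trajectories that an optimal policy generates. For deterministic systems with countably many periodic points and almost every reward, it does so from almost every state, up to a subexponential factor. The same estimates show that contracting optimal trajectories become periodic for arbitrary Lipschitz dynamics. Under the assumptions of Theorem 3, expanding ones have an invariant density.

Several questions remain open. We have not classified trajectories with a zero exponent, or with exponents of both signs. The latter case arises for a pendulum balanced by finitely many forces, where one would expect measures that are absolutely continuous along unstable directions. The exponent $\kappa$ in Lemma 1 is very small, and our proofs give no useful bound on periods or mixing times. It would also be interesting to obtain the same results for a finite-dimensional family of rewards.
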